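# The Exact Asymptotic Price of Unknown Geometry for Gaussian Regression Tasks Sparse in Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression task may involve only a few principal components of its inputs, but those components must be learned from unlabelled references. We determine what this costs in Gaussian linear regression with dimension $d$, $n$ labels, $m$ references, signal variance at most one and fixed noise variance $\sigma^2>0$. Suppose that the task involves at most $k$ components, that consecutive log-eigenvalues differ by at least $\delta$, and that $k\log(ed/k)\ll n\ll d\ll m$. If $nm\delta^2/(\pi^2k)\to\rho\in(0,\infty)$, the minimax prediction risk converges to the root $r\in(0,1)$ of
$$(\sigma^2+r)(1-r^2)=\rho r^2 .$$
Labels and references therefore enter only through their product. In the same regime the minimax risk tends to zero when the covariance is known, and to one for predictors linear in the labels. A ridge rule whose metric is chosen from the labels attains the limit.

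The lower bound comes from a result for arbitrary tasks. Let $d\to\infty$, let the condition number be bounded, and let $n+d\ll m\ll n^2/\log^2(2+d/n)$. Then the same rule, with a suitable block length, matches every rotation-invariant predictor on every task up to an additive $o(1)$. This includes predictors that know the task's coefficients in the population eigenbasis.

**Keywords:** unknown geometry, label feedback, semi-supervised regression, minimax risk, principal components, eigenvector overlaps

**MSC 2020:** 62C20; 62J05; 62H25; 60B20.

## 1 Introduction

A representation is learned from unlabelled inputs in the hope that later tasks will be simple in it. If it is learned imperfectly, the labels have to repair it. How many labels does the repair take, and how does that number fall as references are added?

Li and Li (2026) study the price of unknown geometry with one noiseless label, a known two-valued spectrum and a Gaussian task that transforms with the input coordinates. At fixed spectral contrast, their price starts to fall at $m\asymp d$. Letting the label influence the geometry gains only a fourth-order amount at weak contrast. A Gaussian task, however, has no preferred principal directions. We keep their coordinate-free description of the task, allow arbitrary tasks and many noisy labels, and find that both conclusions change.

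**An exchange law between labels and references.** For tasks that involve $k$ principal components, we obtain the exact limiting minimax risk throughout the range $k\log(ed/k)\ll n\ll d\ll m$ (Theorem 3). With log-eigenvalue gaps at least $\delta$, a risk $r\in(0,1)$ costs
$$nm\sim\frac{\pi^2k}{\delta^2}\cdot\frac{(\sigma^2+r)(1-r^2)}{r^2}.$$
Here $m\delta^2\to0$, so the references are too few to separate neighbouring eigenvectors.

**A comparison with every rotation-invariant predictor.** For bounded condition number and $n+d\ll m\ll n^2/\log^2(2+d/n)$, one explicit rule is asymptotically optimal at each individual spectrum and task (Theorem 2). It uses the labels to estimate how the task's energy is distributed along the sample spectrum, and then runs ridge regression in that metric.

**A second reference threshold.** When $n\asymp d$, the condition number is bounded and $d\ll m\ll d^2$, all independent identically distributed coefficients with finite fourth moment give the same limiting Bayes risk. Sparsity or discreteness is then worthless. The order $d^2$ is sharp (Corollary 5).

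**Position within earlier work.** Rotation-invariant methods need order $d$ labels for sparse targets when the inputs reveal no basis (Ng 2004; Warmuth et al. 2024), and ridge regression is optimal among them for isotropic Gaussian inputs (Dicker 2016). Optimal weighted penalties (Wu and Xu 2020) and optimal spectral shrinkage (Lecoiu et al. 2026) are known within restricted classes of estimators. Our lower bounds apply to all predictors, and they quantify how references remove the obstruction.

Several ingredients are classical.

- The rule combines blockwise adaptation (Cavalier and Tsybakov 2002) with group-weighted ridge regression (Ignatiadis and Lolas 2020). Its risk is described by the fixed point of Tse and Hanly (1999).
- Ledoit and Péché (2011) compute eigenvector overlaps when $m\asymp d$. The Cauchy shape of overlaps under weak perturbation goes back to Wigner (1955); see Allez et al. (2014) and Benigni (2020) for additive models.
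- We prove the covariance version that we need by the descent in spectral scale used for local laws (Erdős et al. 2009), measuring errors in the hyperbolic metric (Froese et al. 2007).
- Integration by parts on the orthogonal group gives information bounds in Wahl (2023) and in Li and Li (2026).

The main new step is to rotate inside short blocks of the *sample* eigenbasis. This shows that the posterior mean nearly solves a ridge equation, even though the task is fixed and has no Gaussian prior.

Section 2 gives the model and the rule, Sections 3–5 the results, and Sections 6–7 their interpretation and scope. The appendices contain the proofs.

## 2 Problem setup

We use the same letter for a positive vector and for the diagonal matrix that it defines. Write
$$\Sigma=O\tau O^T,\qquad w=O\tau^{-1/2}\theta,\qquad \tau_1\ge\dots\ge\tau_d>0,\qquad \|\theta\|\le1,$$
with $O$ orthogonal. Thus $\theta$ lists the task's coefficients on the standardized principal components, and $w^T\Sigma w=\|\theta\|^2$. Li and Li take $\tau$ two-valued and $\theta\sim N(0,I/d)$.

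Put $N=n+m+1$, and let $x_1,\dots,x_N$ be independent $N(0,\Sigma)$. The first $n$ inputs have labels $y_i=x_i^Tw+\sigma\varepsilon_i$, with independent standard Gaussian noise. The query is $x_{n+1}$, and the other inputs are references. A predictor $f$ sees all inputs and the $n$ labels. Define
$$R(f)=\mathbb E(f-x_{n+1}^Tw)^2,\qquad R^*(\tau,\theta)=\inf_f\int R(f)\,dO,$$
where $dO$ is Haar measure and the competing predictors may depend on $\tau$ and $\theta$. If a predictor is unchanged when all inputs are rotated, its risk does not depend on $O$, so that risk is at least $R^*(\tau,\theta)$.

Throughout, $\sigma>0$ is fixed and $n+d\ll m$, where $a\ll b$ means $a/b\to0$. Limits hold along arbitrary sequences of instances that satisfy the stated conditions, and hence uniformly.

Let $X$ be the $N\times d$ input matrix. Write its singular value decomposition as $X=\sqrt N\,U\lambda^{1/2}V^T$, with $\lambda$ decreasing and the signs of the singular vectors randomized. Let $\tilde x_i^T$ be the rows of $\sqrt NU$, and let $\tilde X$ contain the first $n$ of them. Put
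$$Q=V^TO,\qquad \tilde w=Q\tau^{-1/2}\theta,\qquad u=\lambda^{1/2}\tilde w .$$

**Proposition 1 (Sample coordinates)** *We have $x_i^Tw=\tilde x_i^Tu$ and $\|u\|^2\sim\|\theta\|^2\chi_N^2/N$. The frame $U$ is Haar and independent of $(\lambda,V)$. The law of $(\lambda,Q)$ does not depend on $O$, and given $\lambda$ the matrix $Q$ has Haar density proportional to*
$$\exp\{-\tfrac N2\operatorname{tr}(\lambda Q\tau^{-1}Q^T)\}.\tag{1}$$
*If $O$ is Haar, then $U$, $V$ and $(\lambda,Q)$ are independent. Moreover,*
$$\mathbb E[\tilde x_{n+1}\tilde x_{n+1}^T\mid\tilde X]=(NI-\tilde X^T\tilde X)/(N-n).\tag{2}$$

*Proof* The first statements follow from $Xw=\sqrt NUu$. In singular value coordinates, Lebesgue measure factors into Haar measures for $U$ and $V$ and a measure for $\lambda$. The Gaussian density is proportional to (1). For (2), use $U^TU=I$ and exchangeability of the unlabelled rows. ∎

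### 2.1 The energy profile

Fix a block length $b\le d$. Divide $1,\dots,d$ into consecutive blocks of length $b$, with any remainder joined to the last block. The *energy profile* is the random vector
$$c_j=\|u_B\|^2/|B|,\qquad j\in B .$$

For $c\ge0$ and $s>0$, let $v$ be the unique positive root of
$$\Psi(v):=\frac sv+\sum_j\frac{c_j}{v+nc_j}=1.\tag{3}$$
Set $\mathcal R_{n,s}(c)=v-s\in[0,\|c\|_1]$ and $\mathcal R_n=\mathcal R_{n,\sigma^2}$. With $\phi_\kappa(c)=c\kappa/(c+\kappa)$, for every $r\ge0$,
$$r\le\mathcal R_n(c)\iff r\le\sum_j\phi_{(\sigma^2+r)/n}(c_j).\tag{4}$$
Since $\phi$ is increasing and jointly concave, $\mathcal R_n$ is increasing and concave.

We will repeatedly use the following *stability* property, which follows from $-\Psi'(v)\ge s/v^2$. While $s$, $1/s$ and $\|c\|_1$ stay bounded, an error $\epsilon$ in (3) moves its root by $O(\epsilon)$. In particular, $\mathcal R_n$ is then Lipschitz in $\ell_1$, and changing any $p$ entries of $c$ changes it by $O(p/n)$.

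### 2.2 A ridge metric chosen from the labels

The predictor $\hat f$ has a block length $b$ and a second parameter $A\ge2$. Put $n_1=\lfloor n/A\rfloor$.

1. Compute $\hat p=n_1^{-1}\sum_{i\le n_1}\tilde x_iy_i$ and $\hat v=n_1^{-1}\sum_{i\le n_1}y_i^2$. For $j\in B$, put $\tilde c_j=\|\hat p_B\|^2/|B|-\hat v/n_1$.
2. Let $J=\{j:\tilde c_j\ge1/(An)\}$. Put $\hat c_j=\min(\tilde c_j,A/n)$ on $J$ and $\hat c_j=0$ elsewhere. Put $\hat s=\max\{1/A,\ \hat v-\sum_J\tilde c_j\}$.
3. With the remaining labelled data $(\tilde X_2,y_2)$, compute $\hat u=\hat c\tilde X_2^T(\hat sI+\tilde X_2\hat c\tilde X_2^T)^{-1}y_2$.
4. Project $\hat u$ onto the ball of radius two, and predict its inner product with $\tilde x_{n+1}$.

Below, $A\to\infty$ sufficiently slowly, at a rate that does not depend on $(\Sigma,w)$. A fixed large $A$ costs at most $C_\sigma/A$ in the limit (Proposition 8). The rule uses neither $\tau$ nor $\theta$, and it is rotation invariant.

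## 3 Information limits for every task

**Theorem 2 (Optimality at each instance)** *Suppose that $n+d\ll m$, that $b\le d$, and that*
$$\log(2+d/n)\ll b\ll\frac n{L\sqrt m+\sqrt d}.$$
*Then, uniformly over all spectra with $\log(\tau_1/\tau_d)\le L$ and all $\|\theta\|\le1$,*
$$R^*(\tau,\theta)=\mathbb E\,\mathcal R_n(c)+o(1)=R(\hat f)+o(1).$$

The bound $L$ may vary with the problem, and the spectrum need not have a limit or any gaps. For bounded $L$ and $d\to\infty$, a suitable $b$ exists whenever $m\log^2(2+d/n)\ll n^2$.

The benchmark $R^*$ knows $\theta$ exactly, while $\hat f$ does not know it at all. Under these conditions, knowing the task in the population eigenbasis has no first-order value. Appendix B proves the lower bound, and Appendix C the upper bound.

## 4 Sharp asymptotics for sparse tasks

Let $\mathcal P(d,k,\delta)$ consist of all instances in which $\|\theta\|\le1$, $\theta$ has at most $k$ nonzero entries, and $\log(\tau_a/\tau_{a+1})\ge\delta>0$ for every $a$. For $0<\rho<\infty$, let $r(\rho)$ be the unique solution in $(0,1)$ of
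$$(\sigma^2+r)(1-r^2)=\rho r^2 .$$
Put $r(0)=1$ and $r(\infty)=0$.

**Theorem 3 (Exchange law)** *Suppose that*
$$k\log(ed/k)\ll n\ll d\ll m,\qquad \frac{nm\delta^2}{\pi^2k}\to\rho\in[0,\infty].$$
*Then*
$$\inf_f\sup_{\mathcal P(d,k,\delta)}R(f)\longrightarrow r(\rho).$$
*The rule $\hat f$ attains this limit whenever $\log(2+d/n)\ll b\ll n/k$. For $0<\rho<\infty$, the lower bound already holds with the known spectrum $\tau_a=e^{-a\delta}$, one known $k$-sparse vector $\theta$, and Haar $O$.*

For the geometric spectrum with condition number about $e^L$, we have $\delta=L/d$. The law then reads $nm\sim\pi^2\rho\,kd^2/L^2$.

The constant has a simple origin. For a geometric spectrum, a population eigenvector far from the spectral edges spreads over the sample eigenvectors with a Cauchy profile. The half-width of that profile is
$$\Gamma=\frac{\pi}{N\delta^2}$$
indices. Inserting $k$ separated copies of this profile into (4) gives $r=(1+\rho/(\sigma^2+r))^{-1/2}$. Appendix D establishes the profile and shows that no spectrum with gaps at least $\delta$ does worse, even at an edge. Appendix E completes the proof.

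**Corollary 4 (Price of geometry and value of feedback)** *Under the assumptions of Theorem 3, the minimax risk tends to $0$ if $\Sigma$ is known. It tends to $1$ over predictors $\sum_i\beta_i(X)y_i$ that are linear in the labels, even if $\Sigma$ is known.*

The limiting minimax price of unknown geometry is therefore $r(\rho)$. The limiting value of label feedback is $1-r(\rho)$.

## 5 The quadratic reference transition

Let $\vartheta_1,\dots,\vartheta_d$ be independent copies of a fixed variable with $0<\mathbb E\vartheta_1^4<\infty$. Put $\theta=\vartheta/\|\vartheta\|$, with $\theta=0$ if $\vartheta=0$. Let $O$ be Haar, let $\tau$ be known, and let $n/d\to\alpha\in(0,\infty)$.

**Corollary 5 (When the coefficient law matters)**

*(i) If $\tau_1/\tau_d$ is bounded and $d\ll m\ll d^2$, the Bayes risk converges to the positive root of $r(\alpha+\sigma^2+r)=\sigma^2+r$, whatever the law of $\vartheta_1$.*

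*(ii) Let $\tau_a=e^{-La/d}$ with $L>0$ fixed, and let $\liminf m/d^2>0$. For every $\epsilon>0$ there is $p_0>0$ such that the Bayes risk has upper limit at most $\epsilon$ whenever $\Pr(\vartheta_1\ne0)\le p_0$.*

The root in (i) is the ridge risk for a Gaussian task with known covariance. Thus $m\gg d$ references suffice to whiten the inputs, but order $d^2$ are needed before the coefficient law can be used.

## 6 Connection to in-context learning

Suppose that prompts come from environments whose orientation is Haar. Any predictor that reads such a prompt has risk at least $\mathbb E R^*(\tau,\theta)$, however it was trained. Under the conditions of Theorem 2, the explicit rule $\hat f$ attains this benchmark for every distribution of spectra and tasks.

In the regime of Theorem 3, three decision classes separate at leading order.

| Decision | Information that selects the metric | Limiting minimax risk |
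|---|---|---|
| Label-linear rule | All inputs | $1$ |
| Label-adaptive rule | All inputs and labels | $r(\rho)$ |
| Geometry oracle | Labels, inputs and $\Sigma$ | $0$ |

The labels first locate the task along the sample spectrum. They then determine its direction among the neighbouring components that the references could not separate. The first step uses a vanishing fraction of the labels.

## 7 Discussion and limitations

**The effect of heavy tails.** As $\rho\to\infty$, $r(\rho)\sim\sigma\rho^{-1/2}$. This is slower than a parametric rate because the Cauchy profile has no finite width. Each increase in the number of labels makes more distant components worth fitting.

**Scope of the conclusions.** Inputs and noise are Gaussian, and $m\gg n+d$. Non-Gaussian inputs may reveal a basis through higher moments. The noise variance is fixed and positive, so the noiseless experiment of Li and Li is not covered. The errors are additive, so the theorems give no rates for vanishing risks. We do not determine the limiting risk at $n\asymp k\log(ed/k)$, or inside the window $m\asymp d^2$ of Corollary 5.

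## Appendix A Ridge regression with a Gaussian design

We use standard bounds on the extreme singular values of Gaussian matrices. We also use $\mathbb E\|GZ\|\le\sqrt n\|Z\|+\|Z\|_F$, for a standard Gaussian $G$ with $n$ rows and a fixed matrix $Z$.

A corner of a Haar matrix has the following representation. If $G^+$ is an $n\times N$ standard Gaussian matrix and $G$ consists of its first $d$ columns, we may take
$$\tilde X=H^{-1/2}G,\qquad H=G^+G^{+T}/N,\qquad \|H-I\|=o_P(1).\tag{A1}$$

**Lemma 6** *Let $G$ be standard Gaussian with $n$ rows, let $c>0$, and suppose that $s$, $1/s$ and $\|c\|_1$ are bounded. For fixed $u$, let $y=Gu+N(0,s'I)$ and $\hat u=cG^T(sI+GcG^T)^{-1}y$. Then*
$$\mathbb E\|\hat u-u\|^2=\sum_j\beta_ju_j^2+\beta_0s' .$$
*The coefficients are nonnegative and do not depend on $(u,s')$. They satisfy $\beta_i=\beta_j$ whenever $c_i=c_j$, and*
$$\sum_j\beta_jc_j+\beta_0s=\mathcal R_{n,s}(c)+O(n^{-1/2}),\qquad \beta_j\le\frac C{(1+nc_j)^2}+\frac C{\sqrt n}.$$

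*Proof* Changing signs of columns of $G$ removes the cross terms, and permuting columns gives the equality of coefficients.

Let $g_j$ be the columns of $G$. Put $M=sI+GcG^T$, $M_j=M-c_jg_jg_j^T$, and
$$\chi_j=g_j^TM_j^{-1}g_j/n,\qquad \bar\chi=\mathbb E\operatorname{tr}M^{-1}/n\in[(s+\|c\|_1)^{-1},s^{-1}].$$
Given $M_j$, the variance of $\chi_j$ is at most $2/(ns^2)$. Removing a column or resampling a row changes $\operatorname{tr}M^{-1}$ by at most $2/s$. The Efron–Stein inequality therefore gives $\mathbb E(\chi_j-\bar\chi)^2\le C/n$.

The identity $\operatorname{tr}(M^{-1}M)=n$ reads
$$1=\frac sn\operatorname{tr}M^{-1}+\sum_j\frac{c_j\chi_j}{1+nc_j\chi_j}.$$
Taking expectations gives $\Psi(1/\bar\chi)=1+O(n^{-1/2})$. Hence $1/\bar\chi=v+O(n^{-1/2})$, where $v$ is the root of (3).

The sum $\sum\beta_jc_j+\beta_0s$ is the Bayes risk for $u\sim N(0,c)$ and $s'=s$. It equals $\sum_j\mathbb E\,c_j/(1+nc_j\chi_j)$. Replacing $\chi_j$ by $\bar\chi$ changes the $j$th term by at most $c_j|\chi_j-\bar\chi|/\bar\chi$. This proves the first estimate.

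Finally, the Sherman–Morrison formula gives
$$\beta_j=\mathbb E\,\frac{1+\|c_{-j}G_{-j}^TM_j^{-1}g_j\|^2}{(1+nc_j\chi_j)^2}.$$
Given $G_{-j}$, the vector in the numerator is Gaussian with mean square at most $\|c\|_1/s$. The event $\chi_j<\bar\chi/2$ has probability $O(1/n)$. Applying Cauchy–Schwarz on that event proves the second estimate. ∎

## Appendix B Block rotations and the information lower bound

**Proposition 7** *If $n+d\ll m$, $b\to\infty$ and $b(L\sqrt m+\sqrt d)\ll n$, where $\log(\tau_1/\tau_d)\le L$, then $R^*(\tau,\theta)\ge\mathbb E\mathcal R_n(c)-o(1)$.*

### B.1 Reduction to a Gaussian design

By Proposition 1, the posterior of $u$ depends only on $(\lambda,\tilde X,y)$. By (2), and because $\|\tilde X\|^2/N=o_P(1)$, $R^*$ is at least the Bayes squared error for estimating $u$, minus $o(1)$.

Reveal $G^+$ in (A1). The labels are then equivalent to $Gu+\sigma H^{1/2}\varepsilon$. Choose deterministic $\sigma'\to\sigma$ such that $\sigma^2H\succeq\sigma'^2I$ with probability tending to one. On that event the labels are a noisier version of $Gu+\sigma'\varepsilon$.

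It therefore suffices to bound the Bayes error for $u$ given $(\lambda,G,y)$, where now $y=Gu+\sigma'\varepsilon$. By stability, replacing $\sigma$ by $\sigma'$ changes $\mathbb E\mathcal R_n(c)$ by $o(1)$, so we drop the prime.

### B.2 An approximate ridge equation

Fix $A\ge2$. Let $\lambda_B^+$ and $\lambda_B^-$ be the largest and smallest eigenvalues in block $B$. Call $B$ *narrow* if $\log(\lambda_B^+/\lambda_B^-)\le N^{-1/2}$. Put
$$\bar c_j=\lambda_B^+\|\tilde w_B\|^2/(|B|-1),\qquad j\in B .$$
On narrow blocks, $c_j\le\bar c_j\le(1+o(1))c_j$.

Retain the narrow blocks with $0<\bar c_j\le A/n$, and let $J$ be their union. We may assume $\theta\ne0$, so that $\bar c>0$ almost surely. At most $\sqrt N\log(\lambda_1/\lambda_d)$ blocks fail to be narrow, and $\log(\lambda_1/\lambda_d)\le L+O_P(\sqrt{d/N})$. Consequently
$$|J^c|/n\le C/A+o_P(1).\tag{B1}$$

Reveal all the norms $\|\tilde w_B\|$ and the vector $\tilde w_{J^c}$. Let $\mathcal F$ be generated by these and by $(\lambda,G,y)$. Revealing information can only lower the Bayes error.

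Let $D_{ij}$ differentiate along $Q\mapsto\exp\{t(e_ie_j^T-e_je_i^T)\}Q$, with $\lambda,G,y$ held fixed. Put $P=Q\tau^{-1}Q^T$. The derivative of the logarithm of (1) is
$$\Omega_{ij}=-N(\lambda_i-\lambda_j)P_{ij},$$
and $D_{ij}\tilde w=\tilde w_je_i-\tilde w_ie_j$. The full log density $\ell$ also contains the term $-\|y-Gu\|^2/(2\sigma^2)$, whose gradient in $\tilde w$ is $\lambda^{1/2}G^T\varepsilon/\sigma$.

If $i\neq j$ lie in one retained block $B$, the rotation preserves everything that generates $\mathcal F$. Haar invariance therefore gives
$$\mathbb E[-\tilde w_i+\tilde w_jD_{ij}\ell\mid\mathcal F]=0 .$$
Sum over $j\in B\setminus\{i\}$ and multiply by $\lambda_i^{1/2}/(|B|-1)$. On the coordinates in $J$, this yields
$$\mathbb E[u-\bar c\,G^T\varepsilon/\sigma\mid\mathcal F]=\mathbb E[\eta^{(1)}-\eta^{(2)}-\eta^{(3)}\mid\mathcal F],\tag{B2}$$
where, with $\Omega_B=(\Omega_{ij})_{i,j\in B}$,
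$$\eta^{(1)}_B=\frac{\lambda_B^{1/2}\Omega_B\tilde w_B}{|B|-1},\qquad
\eta^{(2)}_B=\frac{(G_Bu_B)^T\varepsilon}{\sigma(|B|-1)}\,u_B,\qquad
\eta^{(3)}_i=\Big(1-\frac{\lambda_i}{\lambda_B^+}\Big)\frac{\bar c_i(G^T\varepsilon)_i}{\sigma}.$$

### B.3 The three remainders

Write $\|\eta\|_*^2=\sum_{j\in J}\eta_j^2/\bar c_j$. Since $G$ and $\varepsilon$ are independent of $(\lambda,Q)$,
$$\mathbb E\|\eta^{(2)}\|_*^2\le Cn/b,\qquad \mathbb E\|\eta^{(3)}\|_*^2\le Cn/N .$$
Because $\Omega_B$ is antisymmetric,
$$\|\eta^{(1)}\|_*^2\le\sum_{B\text{ narrow}}\frac1{|B|-1}\sum_{i<j,\ i,j\in B}\Omega_{ij}^2 .\tag{B3}$$

The right side no longer involves the task, so we may condition on $\lambda$ alone. Put $p_j=\mathbb E[P_{jj}\mid\lambda]$. Since $D_{ij}P_{ij}=P_{jj}-P_{ii}$, integration by parts under (1) gives
$$\mathbb E[\Omega_{ij}^2\mid\lambda]=N(\lambda_i-\lambda_j)(p_j-p_i).$$
In particular, $1/\tau_1\le p_1\le\dots\le p_d\le1/\tau_d$.

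Consider a narrow block with first index $i$ and last index $j$. Its term in (B3) has conditional mean at most
$$bN(\lambda_i-\lambda_j)(p_j-p_i)\le2b\sqrt N\,\lambda_jp_j\log(p_j/p_i).$$
Over all blocks, the logarithms sum to at most $L$. The matrix $\lambda^{1/2}P\lambda^{1/2}$ has the spectrum of a standard Wishart matrix divided by $N$, so $\mathbb E\max_j\lambda_jp_j\le C$. Hence
$$\mathbb E\|\eta^{(1)}\|_*^2\le CbL\sqrt N .$$

### B.4 Completion of the lower bound

Put
$$\Lambda=(\bar c_J^{-1}+G_J^TG_J/\sigma^2)^{-1},\qquad u^\circ=\Lambda G_J^T(y-G_{J^c}u_{J^c})/\sigma^2 .$$
Both are $\mathcal F$-measurable, and
$$u_J-u^\circ=\Lambda\bar c_J^{-1}(u_J-\bar c_JG_J^T\varepsilon/\sigma).$$
Since $\Lambda\preceq\bar c_J\preceq(A/n)I$, we have $\|\Lambda\bar c_J^{-1}\eta\|^2\le(A/n)\|\eta\|_*^2$. By (B2) and Jensen's inequality,
$$\mathbb E\big\|\mathbb E[u_J\mid\mathcal F]-u^\circ\big\|^2\le CA\Big(\frac{bL\sqrt N}n+\frac1b+\frac1N\Big)\to0 .$$
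By orthogonality, the Bayes error given $\mathcal F$ is $\mathbb E\|u_J-u^\circ\|^2-o(1)$.

Apply Lemma 6 conditionally on $(\lambda,Q)$, on the event $\|u\|\le2$, whose complement is negligible. The coefficients $\beta_j$ are constant on blocks, so $u_j^2$ may be replaced by $c_j=(1+o(1))\bar c_j$. Thus
$$\mathbb E\|u_J-u^\circ\|^2\ge\mathbb E\mathcal R_n(c1_J)-o(1)\ge\mathbb E\mathcal R_n(c)-C/A-o(1),$$
where the last step uses (B1) and stability. Letting $A\to\infty$ proves Proposition 7. ∎

## Appendix C Risk of the label-adaptive rule

**Proposition 8** *Suppose that $n\to\infty$, $n+d\ll m$ and $\log(2+d/n)\ll b\le d$. For each fixed $A\ge\max(2,2/\sigma^2)$, uniformly over all $\Sigma$ and $\|\theta\|\le1$,*
$$R(\hat f)\le\mathbb E\mathcal R_n(c)+C_\sigma/A+o(1).$$

A diagonal argument then supplies the sequence $A\to\infty$ of Section 2.2. Since $R^*\le R(\hat f)$, Propositions 7 and 8 prove Theorem 2.

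*Proof* **1. The pilot statistic.** Let $e=u/\|u\|$, or any unit vector if $u=0$. Pad the first $n_1$ labels with zeros to form $\mathbf y\in\mathbb R^N$.

Given $Ue$ and the noise, the restriction of $U$ to $e^\perp$ is a Haar frame in $(Ue)^\perp$. The component of $\mathbf y$ along $Ue$ has norm $o_P(\|\mathbf y\|)$, because $n_1\ll N$. Writing a uniform unit vector as a normalized Gaussian vector, we obtain
$$\hat p=\alpha_1e+\alpha_2g,\qquad \alpha_1=\|u\|+o_P(1),\qquad n_1\alpha_2^2=\hat v+o_P(1).$$
Here $g\sim N(0,I_d)$ is independent of $u$, and $\hat v=\sigma^2+\|u\|^2+o_P(1)$.

**2. The estimated profile.** Let $c^0$ be the block profile of $e$. Choose $\epsilon\to0$ so slowly that $(1+d/n)\exp(-\epsilon^2b/16)\to0$. Call a block *regular* if
$$|e_B^Tg_B|\le\epsilon\|e_B\|\sqrt{|B|}\qquad\text{and}\qquad\big|\,\|g_B\|^2/|B|-1\big|\le\epsilon .$$

Each block is irregular with probability at most $4\exp(-\epsilon^2b/8)$. By Cauchy–Schwarz, the sum of $c_j^0+(1+g_j^2)/n$ over the irregular blocks has mean tending to zero. These blocks therefore contribute $o_P(1)$ to both $\sum c_j$ and $\sum|\tilde c_j|$.

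Simultaneously on all regular blocks,
$$|\tilde c_j-c_j|\le o_P(1)\,(c^0_j+1/n).$$
With probability tending to one, every selected regular block thus has $c^0_j\ge1/(3An)$. Since $\sum c_j^0=1$, we conclude that
$$\sum_{j\in J}|\tilde c_j-c_j|=o_P(1),\qquad \sum_{j\notin J}\Big(c_j-\frac2{An}\Big)_+=o_P(1).\tag{C1}$$
In particular, $\hat s=s'+o_P(1)$, where $s'=\sigma^2+\|u_{J^c}\|^2$.

**3. Replacing the design.** Put $n_2=n-n_1$. Given the first $n_1$ rows $U_1$ of $U$, the other rows form a Haar frame multiplied by $(I-U_1^TU_1)^{1/2}$. By (A1) we may write $\tilde X_2=H^{-1/2}GT$. Here $G$ is independent of $u$, of $T$ and of the pilot data, and $\|H-I\|+\|T-I\|=o_P(1)$.

Since $\hat c\le A/n$ and $\|\hat c\|_1=O_P(1)$, the Gaussian norm bound gives
$$\|G\hat c^{1/2}\|=O_P(1),\qquad \|(\tilde X_2-G)\hat c^{1/2}\|=o_P(1),\qquad \|(\tilde X_2-G)u\|=o_P(\sqrt n).$$
Also $\|\hat c^{1/2}\|\,\|y_2\|=O_P(1)$. Hence $\|\hat u-\hat u_0\|=o_P(1)$, where $\hat u_0$ is the same estimator computed from $G$ and $Gu+\sigma\varepsilon$.

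**4. The ridge error.** For $\hat u_0$, the coordinates outside $J$ add independent Gaussian noise, and the total noise variance is $s'$. On the coordinates where $\hat c_j=A/n$, Lemma 6 gives $\beta_j\le C/A+o(1)$. Together with (C1), it bounds the conditional mean of $\|\hat u_0-u\|^2$ by
$$\|u_{J^c}\|^2+\mathcal R_{n_2,\hat s}(\hat c)+C/A+o_P(1).\tag{C2}$$

Now compare the functions (3) for $(\hat c,\hat s,n_2)$ and $(c,\sigma^2,n)$. Apart from $o_P(1)$ errors, they differ in three ways.

- For $j\notin J$, the term $c_j/(v+nc_j)$ becomes $c_j/v$. By (C1), the total change is $O(1/A)+o_P(1)$.
- At most $Cn/A$ entries are capped, and each capping changes a term by $O(1/n)$.
- The number of labels changes by a factor $1+O(1/A)$.

By stability, the roots differ by $O(1/A)+o_P(1)$. Therefore (C2) is at most $\mathcal R_n(c)+C/A+o_P(1)$.

The final projection does not increase the error when $\|u\|\le2$, and it makes the squared errors uniformly integrable. By (2), the prediction risk is at most $N/(N-n)$ times the mean squared error for $u$. ∎

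## Appendix D The spread of one population eigenvector

Let $\xi_a\sim N(0,I_N)$ be the independent columns of $XO\tau^{-1/2}$. Then
$$K:=XX^T/N=N^{-1}\sum_a\tau_a\xi_a\xi_a^T,\qquad u=\sum_a\theta_au^{(a)},\qquad u^{(a)}=U^T\xi_a/\sqrt N .$$
Changing the sign of $\xi_a$ preserves $K$ and changes the sign of $u^{(a)}$ alone. We call this *sign symmetry*. Let $c^{(a)}$ be the block profile of $u^{(a)}$. Put
$$\gamma=\frac\pi{N\delta},\qquad \Gamma=\frac\gamma\delta,\qquad g(\omega)=\frac1N\sum_l\frac{\tau_l}{\tau_l-\omega},\qquad z_a=\tau_a\{1-\operatorname{Re}g(\tau_a+i\gamma\tau_a)\}.$$
Note that $N\gamma^2=\pi\Gamma$. With the Cauchy density $p(t)=1/\{\pi(1+t^2)\}$, put
$$I(\kappa)=\int\phi_\kappa(p(t))\,dt=\Big(1+\frac1{\pi\kappa}\Big)^{-1/2}.$$

**Lemma 9** *Suppose that all log-eigenvalue gaps are at least $\delta$, that $d\ll N$, and that $1\ll b\ll\Gamma\ll N$.*

*(a) For every sequence of indices $a$,*
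$$\sup_{\kappa>0}\Big(\sum_j\phi_{\kappa/\Gamma}(c^{(a)}_j)-I(\kappa)\Big)_+\to0\quad\text{in mean}.$$

*(b) Suppose also that all gaps equal $\delta$ and that $\min(a,d-a)\gg\Gamma$. Fix $T>0$, and let $J_a$ be the union of the blocks all of whose eigenvalues satisfy $|\lambda_j/z_a-1|\le T\gamma$. For every continuous $\varphi\ge0$,*
$$\frac1\Gamma\sum_{j\in J_a}\varphi(\Gamma c_j^{(a)})\ge\int_{-T}^T\varphi(p(t))\,dt-o_P(1).$$

We use standard facts about analytic maps $F$ of the upper half-plane into its closure.

- They contract the hyperbolic distance $\operatorname{dist}$. In particular, $|F'(z)|\le\operatorname{Im}F(z)/\operatorname{Im}z$.
- Convergence on an open set implies locally uniform convergence, and vague convergence of the representing measures. These implications extend to convergence in probability by passing to subsequences.
- The absolutely continuous part of the representing measure has density $\pi^{-1}\operatorname{Im}F(t+i0)$. If $\operatorname{Im}F$ is bounded, there is no singular part and $F(iy)=o(y)$.

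We also use, for points $z,z'$ of the half-plane,
$$|z'-z|\le(e^{\operatorname{dist}(z,z')}-1)\operatorname{Im}z,\qquad e^{\operatorname{dist}(z,z')/2}\le1+\frac{|z'-z|}{\sqrt{\operatorname{Im}z\operatorname{Im}z'}}.\tag{D1}$$

### D.1 Two deterministic bounds

Let $\beta=\arg\omega\in(0,\pi)$. Then
$$\operatorname{Im}\frac\tau{\tau-\omega}=\frac{\sin\beta}{2\{\cosh\log(\tau/|\omega|)-\cos\beta\}}.$$
As a function of $\log\tau$, this is unimodal, has integral $\pi-\beta$, and is at most $1/\beta$. Summing over $\delta$-separated points gives
$$\operatorname{Im}g(\omega)\le\gamma+\frac1{N\beta}.\tag{D2}$$

The quantity $|\tau/(\tau-\omega)|^2$ is at most $1$ if $\beta\ge\pi/2$. It is always at most $4+2\operatorname{Im}\{\tau/(\tau-\omega)\}/\sin\beta$. By Cauchy–Schwarz and (D2),
$$|g(\omega)|\le C\sqrt{d/N}\qquad(\beta\ge\gamma/2).\tag{D3}$$

### D.2 A self-consistent equation

For $\operatorname{Im}z>0$, let $K_l=K-\tau_l\xi_l\xi_l^T/N$ and
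$$q=\tfrac1N\operatorname{tr}(K-z)^{-1},\qquad \bar q_l=\tfrac1N\operatorname{tr}(K_l-z)^{-1},\qquad q_l=\tfrac1N\xi_l^T(K_l-z)^{-1}\xi_l .$$
Put $\omega=-1/q$, $\omega_l=-1/q_l$ and $h=N^{-1}\sum_j\lambda_j/(\lambda_j-z)$. Since $K\succeq0$, we have $\arg\omega\ge\arg z$. The definitions and the Sherman–Morrison formula give
$$z=\omega(1-h),\qquad h=\frac1N\sum_l\frac{\tau_l}{\tau_l-\omega_l},\qquad \sum_j\frac{(u_j^{(a)})^2}{\lambda_j-z}=\frac1{\tau_a-\omega_a}.\tag{D4}$$

Let $\Delta=1/(N\operatorname{Im}z\operatorname{Im}q)$. We claim that, for $\arg z\ge\delta$ and $\epsilon\le1/16$,
$$\mathbb E\Big[\frac{|h-g(\omega)|}\gamma+\operatorname{dist}(\omega_a,\omega);\ \Delta\le\epsilon\Big]\le C\sqrt\epsilon .\tag{D5}$$

To prove this, define $\Delta_l$ in the same way from $\bar q_l$. The rank-one bound $|q-\bar q_l|\le1/(N\operatorname{Im}z)$ shows that $\{\Delta\le\epsilon\}$ is contained in $E_l=\{\Delta_l\le2\epsilon\}$. It also shows that $\operatorname{dist}(q,\bar q_l)\le C\epsilon$ on $E_l$.

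Condition on $K_l$ in $E_l$. The Gaussian quadratic form $(q_l-\bar q_l)/\operatorname{Im}\bar q_l$ has mean square $2\Delta_l$, and hence fourth moment $O(\epsilon^2)$. The ratio $\operatorname{Im}q_l/\operatorname{Im}\bar q_l$ is a weighted average of independent $\chi^2_1$ variables, with weights at most $1/8$. Its Laplace transform is at most $(1+t/4)^{-4}$, so its inverse second moment is bounded. By (D1) and Cauchy–Schwarz,
$$\mathbb E[e^{\operatorname{dist}(q_l,q)}-1\mid K_l]\le C\sqrt\epsilon .$$

The map $F_l(q)=\tau_lq/(1+\tau_lq)=\tau_l/(\tau_l-\omega)$ is a hyperbolic isometry. On $E_l$, $\operatorname{Im}F_l(q)$ is within a constant factor of the $K_l$-measurable quantity $\operatorname{Im}F_l(\bar q_l)$. By (D1) again,
$$\mathbb E[|F_l(q_l)-F_l(q)|;E_l]\le C\sqrt\epsilon\ \mathbb E\operatorname{Im}F_l(q).$$
Summing over $l$ and using (D2) proves (D5).

### D.3 The limit at scale $\gamma$

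Rescale so that $\tau_a=1$. Then $z_a\to1$ by (D3). Define new variables by
$$z=z_a(1+\gamma\zeta),\qquad \lambda_j=z_a(1+\gamma t_j),\qquad \omega=1+\gamma W,\qquad \omega_a=1+\gamma W_a,$$
$$\tilde h=\frac{h-1+z_a}\gamma,\qquad \tilde g(W)=\frac{g(1+\gamma W)-1+z_a}\gamma .$$
The functions $W$, $W_a$ and $\tilde h$ of $\zeta$ map the half-plane into itself. By (D4),
$$\zeta=W-\frac{\omega}{z_a}\tilde h,\qquad -\frac1{W_a}=\frac1{z_a}\sum_j\frac{(u_j^{(a)})^2}{t_j-\zeta},\qquad \tilde h=\text{const}+\frac1{\pi\Gamma}\sum_j\frac{1+\gamma t_j}{t_j-\zeta},\tag{D6}$$
where the constant is real.

We have $\operatorname{Re}\tilde g(i)=0$. By (D2), every subsequence has a further subsequence along which $\tilde g\to g_\infty$ locally uniformly, with $0\le\operatorname{Im}g_\infty\le1$. We work along such a subsequence.

Fix $\zeta$ with $\operatorname{Im}\zeta\ge4$. The null space of $K$ gives $\operatorname{Im}q\ge(1-d/N)\operatorname{Im}z/|z|^2$, so $\Delta=O(1/\Gamma)$. By (D3)–(D5),
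$$\tilde h=\tilde g(W)+o_P(1),\qquad \omega=1+o_P(1),\qquad \operatorname{Im}W\ge4-o_P(1).$$
On the convex region $\{\operatorname{Im}W\ge3,\ \gamma|W|\le1/2\}$, (D2) gives $|\tilde g'|\le1/2$ eventually. The first identity in (D6) therefore shows that $W$ is bounded in probability. It converges to the unique solution of $W=\zeta+g_\infty(W)$ with $\operatorname{Im}W\ge3$. By (D5), $W_a$ has the same limit.

This convergence extends to the whole half-plane. Thus, locally uniformly in probability,
$$W,\ W_a\to W_\infty=\zeta+h_\infty,\qquad \tilde h\to h_\infty=g_\infty\circ W_\infty .$$
Put $\nu(t)=\operatorname{Im}h_\infty(t+i0)\in[0,1]$. By (D6), vaguely in probability,
$$\frac1\Gamma\sum_j\delta_{t_j}\to\nu(t)\,dt,\qquad \sum_j(u_j^{(a)})^2\delta_{t_j}\to\mu .$$
Here $\mu$ has Stieltjes transform $-1/W_\infty$. It is a probability measure, because $W_\infty(iy)\sim iy$. Its absolutely continuous part has density $\nu/(\pi|W_\infty|^2)$.

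### D.4 Proof of part (a)

Fix $\kappa$, and let $H:\mathbb R\to[0,1]$ be Lipschitz with compact support. For every real $x$,
$$\phi_{\kappa/\Gamma}(c)\le(1-x)^2c+x^2\kappa/\Gamma .$$
On each block, take $x$ to be the largest value of $H(t_j)$. This gives
$$\sum_j\phi_{\kappa/\Gamma}(c_j^{(a)})\le\sum_j(1-H(t_j))^2(u_j^{(a)})^2+\frac\kappa\Gamma\sum_jH(t_j)^2+\frac{2b\kappa}\Gamma\operatorname{TV}(H^2),$$
where $\operatorname{TV}$ denotes total variation. Since $\|u^{(a)}\|^2\to1$, the right side converges in probability to $\int(1-H)^2d\mu+\kappa\int H^2\nu\,dt$.

Approximate the pointwise minimizer in $L^2(\mu+\nu\,dt)$, taking it to be $1$ on the singular part of $\mu$. The infimum over $H$ is then
$$\frac1\pi\int\frac{\nu(t)\,dt}{|W_\infty(t+i0)|^2+1/(\pi\kappa)}.\tag{D7}$$

Put $x_0=1/I(\kappa)-1$, so that $2x_0+x_0^2=1/(\pi\kappa)$. On the real line, $\operatorname{Im}W_\infty=\nu\le1$. Therefore
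$$|W_\infty+ix_0|^2\le|W_\infty|^2+\frac1{\pi\kappa},\qquad \nu\le\frac{\nu+x_0}{1+x_0}.$$
It follows that (D7) is at most
$$I(\kappa)\cdot\frac1\pi\int\operatorname{Im}\frac{-1}{W_\infty+ix_0}\,dt\le I(\kappa).$$
The last inequality holds because $-1/(W_\infty+ix_0)$ is also the Stieltjes transform of a probability measure.

The subsequence was arbitrary, so (a) holds in probability for each $\kappa$. Both terms in (a) increase with $\kappa$, the function $I$ runs continuously from $0$ to $1$, and the sum is at most $\|u^{(a)}\|^2\sim\chi_N^2/N$. These facts give uniformity in $\kappa$ and convergence in mean. ∎

### D.5 Proof of part (b)

For equal gaps and $\min(a,d-a)\gg\Gamma$, the sum in Section D.1 is a Riemann sum, and $\operatorname{Im}\tilde g\to1$ locally uniformly. Hence $g_\infty=i$ and $W_\infty=\zeta+i$. We now extend this convergence down to the scale of one block.

Let $t$ be bounded, let $1/\Gamma\ll y_0\le1$, and put $\zeta_l=t+i2^ly_0$. Stop at the index for which $2^ly_0\in[1,2)$. Fix $0<\epsilon\le1/2$, and let
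$$S_l=\{|W(\zeta_l)-\zeta_l-i|\le\epsilon\}.$$
The last of these events has probability tending to one, by Section D.3.

On $S_{l+1}$, hyperbolic contraction confines $W(\zeta_l)$ to a fixed compact subset of the half-plane. On that set, $\tilde g=i+o(1)$ and $\omega=1+o(1)$. Also $\Delta\le C/(2^ly_0\Gamma)$ at $\zeta_l$. By (D5), (D6) and Markov's inequality,
$$\Pr(S_{l+1}\setminus S_l)\le C_\epsilon(2^ly_0\Gamma)^{-1/2}.$$
These bounds sum to $o(1)$. Thus $W(\zeta_0)-\zeta_0\to i$ and $\tilde h(\zeta_0)\to i$ in probability. By (D5), also $W_a(\zeta_0)-\zeta_0\to i$.

Now fix $t\in(-T,T)$ and put $y=b/\Gamma$. We have shown that, for each $\zeta$ in the half-plane,
$$\tilde h(t+y\zeta)\to i,\qquad -1/W_a(t+y\zeta)\to-1/(t+i).$$
By (D6), vaguely in probability,
$$\frac1b\sum_j\delta_{(t_j-t)/y}\to\text{Lebesgue},\qquad \frac1y\sum_j(u_j^{(a)})^2\delta_{(t_j-t)/y}\to p(t)\cdot\text{Lebesgue}.$$

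Cut the line into cells, one for each block, at the midpoints between consecutive blocks. The cell containing $t$ then has length $y(1+o_P(1))$. Its block has $\Gamma c^{(a)}_j=p(t)+o_P(1)$, and it lies in $J_a$ with probability tending to one.

Spread each block's contribution to the sum in (b) uniformly over its cell, discarding unbounded cells. The resulting density converges in probability to $\varphi(p(t))$ at every $t\in(-T,T)$. Truncating it at $\varphi(p(t))$ and applying dominated convergence proves (b). ∎

## Appendix E The exchange law and its consequences

First let $0<\rho<\infty$. Then $k\Gamma/n\to1/(\pi\rho)$, so $\log(2+d/n)\ll\Gamma\ll N$. For $r\in(0,1)$, put $\kappa_r=(\sigma^2+r)/(\pi\rho)$. By the definition of $r(\rho)$, we have $I(\kappa_r)>r$ when $r<r(\rho)$, and $I(\kappa_r)<r$ when $r>r(\rho)$.

### E.1 The upper bound in Theorem 3

By Proposition 8, it suffices to bound $\mathbb E\mathcal R_n(c)$. Sign symmetry and concavity give
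$$\mathbb E\mathcal R_n(c)\le\mathbb E\mathcal R_n(\bar c),\qquad \bar c=\sum_a\theta_a^2c^{(a)} .$$

Fix $r\in(r(\rho),1)$ and put $\kappa=(\sigma^2+r)/n$. Subadditivity of $\phi_\kappa$ and Lemma 9(a) give
$$\sum_j\phi_\kappa(\bar c_j)\le\sum_{a:\theta_a\ne0}\theta_a^2\sum_j\phi_{\kappa/\theta_a^2}(c_j^{(a)})\le\sum_{a:\theta_a\ne0}\theta_a^2\,I(\Gamma\kappa/\theta_a^2)+o_P(1).$$

The function $x\mapsto xI(\Gamma\kappa/x)=\int\phi_{\Gamma\kappa}(xp(t))\,dt$ is increasing and concave. The last sum has at most $k$ terms, and $\sum\theta_a^2\le1$. It is therefore at most $I(k\Gamma\kappa)$, which converges to $I(\kappa_r)<r$.

By (4), $\mathcal R_n(\bar c)<r$ with probability tending to one. Since $\mathcal R_n(\bar c)\le\|\bar c\|_1$ is uniformly integrable, $\limsup R(\hat f)\le r(\rho)$.

### E.2 The lower bound in Theorem 3

Take $\tau_a=e^{-a\delta}$. Since $k\Gamma\asymp n\ll d$, we can choose $M\to\infty$ with $M\le\Gamma^{1/8}$ and
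$$d':=(k+1)D\le d,\qquad D=\lceil M\Gamma\rceil .$$
Let $\theta_a=k^{-1/2}$ for $a\in\mathcal A=\{D,2D,\dots,kD\}$, and let $\theta_a=0$ otherwise.

Reveal the last $d-d'$ columns of $O$. The input coordinates along these columns are independent of everything else. What remains is the same experiment in dimension $d'$, and we work in that experiment from now on.

Its log condition number is at most $L=d'\delta$, and
$$L\sqrt m+\sqrt{d'}=O(d'/\sqrt\Gamma)=O(Mn/\sqrt\Gamma).$$
Proposition 7 therefore applies with $b=\lceil\Gamma^{1/4}\rceil$. It remains to bound $\mathbb E\mathcal R_n(c)$ from below.

Fix $T$. We first check that the sets $J_a$ of Lemma 9(b), for $a\in\mathcal A$, are eventually disjoint. For consecutive $a,a+D\in\mathcal A$, the sums defining $g(\tau_a+i\gamma\tau_a)$ and $g(\tau_{a+D}+i\gamma\tau_{a+D})$ differ in $2D$ end terms. Each of these terms has modulus at most $\{1+1/(D\delta)\}/N$. The difference is thus at most $2D/N+2\gamma/\pi=o(D\delta)$. By (D3),
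$$\log(z_a/z_{a+D})=(1+o(1))D\delta\gg\gamma,$$
which proves disjointness.

Put $u'=k^{-1/2}\sum_{a\in\mathcal A}u^{(a)}1_{J_a}$, and let $c'$ be its block profile. The sets $J_a$ depend only on $\lambda$. By sign symmetry, and by Lemma 9(b) with $\varphi(x)=x$,
$$\mathbb E\|u-u'\|^2=\frac1k\sum_{a\in\mathcal A}\mathbb E\|u^{(a)}1_{J_a^c}\|^2\le\frac1T+o(1).$$
Hence $\mathbb E\|c-c'\|_1\le CT^{-1/2}+o(1)$.

Fix $r\in(0,r(\rho))$ and put $\kappa=(\sigma^2+r)/n$, so that $k\Gamma\kappa\to\kappa_r$. By disjointness and Lemma 9(b),
$$\sum_j\phi_\kappa(c_j')=\frac1k\sum_{a\in\mathcal A}\frac1\Gamma\sum_{j\in J_a}\phi_{k\Gamma\kappa}(\Gamma c_j^{(a)})\ge\int_{-T}^T\phi_{\kappa_r}(p(t))\,dt-o_P(1).$$
Averaging over $a$ is legitimate because each shortfall is bounded and tends to zero in mean, uniformly in $a$.

As $T\to\infty$, the integral tends to $I(\kappa_r)>r$. Since $\phi_\kappa$ is 1-Lipschitz, Markov's inequality shows that $\sum_j\phi_\kappa(c_j)\ge r$ with probability tending to one. By (4), $\liminf\mathbb E\mathcal R_n(c)\ge r$. This proves the lower bound.

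Finally, $\mathcal P(d,k,\delta)$ shrinks as $\delta$ grows, and the tuning of $\hat f$ does not involve $\delta$. Comparison with finite positive values of $\rho$ gives the cases $\rho=0$ and $\rho=\infty$. ∎

### E.3 Proof of Corollary 4

If $\Sigma$ is known, let $x_i'=\tau^{-1/2}O^Tx_i\sim N(0,I)$. Keep the $k$ entries of $n^{-1}\sum_ix_i'y_i$ that are largest in modulus, and project onto the unit ball. Apart from an $O_P(n^{-1/2})$ error along $\theta$, the error before thresholding is conditionally isotropic Gaussian with variance $O_P(1/n)$. The squared error after thresholding is therefore $O_P(k\log(ed/k)/n)=o_P(1)$, which is the usual sparse rate (Verzelen 2012).

For a label-linear predictor, average over $\theta\in\{\pm e_1,\dots,\pm e_d\}$. The average risk is at least
$$d^{-1}\,\mathbb E\Big\|x'_{n+1}-\sum_{i\le n}\beta_ix_i'\Big\|^2\ge1-n/d .$$
The zero predictor has risk at most one. ∎

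### E.4 Proof of Corollary 5

(i) Choose $b\to\infty$ with $b\sqrt m\ll d$. The Bayes risk lies between the averages over $\theta$ of $R^*(\tau,\theta)$ and $R(\hat f)$. By Theorem 2, it equals $\mathbb E\mathcal R_n(c)+o(1)$.

By sign symmetry, we may take $\vartheta_1$ to be symmetric. Given the inputs and $O$, we have $\|u_B\|^2=\theta^TM_B\theta$. The matrix $M_B$ has rank $|B|$, and its nonzero eigenvalues are $1+o_P(1)$, uniformly in $B$. The form $\vartheta^TM_B\vartheta$ has conditional mean $\mathbb E\vartheta_1^2\operatorname{tr}M_B$ and variance $O(\operatorname{tr}M_B^2)$. Hence
$$\sum_j|c_j-1/d|=O_P(b^{-1/2})+o_P(1).$$
Stability and (3) give the stated equation.

(ii) Suppose that the claim fails. Then there are laws with $p=\Pr(\vartheta_1\neq0)\to0$, and dimensions with $pd\to\infty$, for which the Bayes risk exceeds $\epsilon$. Put $k=\lceil2pd\rceil$, so that $\theta$ is $k$-sparse with probability tending to one.

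Use only $\lceil\sqrt p\,d\rceil$ of the labels. Theorem 3 then applies with $\delta=L/d$ and $\rho=\infty$. The risk of $\hat f$ tends to zero on the $k$-sparse tasks and is bounded on the others. This is a contradiction. ∎
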